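\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}

\newcommand{\nrm}[1]{\Vert #1 \Vert}
\newcommand{\xhat}{\widehat{x}}
\newcommand{\Rhat}{\widehat{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\fl}{\mathrm{fl}}

\title{Optimal mixed precision iterative refinement for least-squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative refinement improves a low precision least-squares solution by computing a few residuals in higher precision. We determine, up to an absolute constant, the smallest forward error that any algorithm can guarantee from a low precision copy of the coefficient matrix and $k$ accurate residuals. The result holds for every $k$ and every condition number. Classical refinement is not optimal: where it spends $N$ steps removing the error due to the squared condition number, $\log_2 N$ steps suffice if the problem is regularized with a suitable sequence of shifts. With a low precision sketch, the same idea squares the backward error of a large residual problem, whatever its conditioning, in a number of steps logarithmic in the word length. Finally, we give a schedule of precisions for sketch-and-precondition in which the number of products above any given precision is optimal up to a constant factor and a fixed number of guard bits.
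\end{abstract}

\section{Introduction}

Consider the least-squares problem
\begin{equation}\label{eq:LS}
\min_y \nrm{b-Ay},
\end{equation}
where $A\in\mathbb{R}^{m\times n}$ has full column rank and condition number $\kappa$. We write $x$ for the solution and $r=b-Ax$ for the residual. Mixed precision iterative refinement (IR) does most of the work with a large unit roundoff $u_s$ and corrects the result using residuals computed in higher precision. In the scheme of Bj\"orck \cite{bjorck,demmel} each correction reduces the error by a factor of about $u_s\kappa$. When $r$ is large the first iterate has a relative error of order $u_s\kappa^2$ \cite{wedin}, so the error after $k$ steps is of order
\begin{equation}\label{eq:classical}
\kappa\,(u_s\kappa)^{k+1}.
\end{equation}

Solving for the corrections by GMRES widens the range of problems for which IR converges \cite{chp}. Carson and Dau\v{z}ickait\.{e} \cite{cd} replaced the QR factorization in that method by the cheaper sketched preconditioner of \cite{rokhlin,blendenpik}, computed in mixed precision. They proved convergence of the forward error for $u_s\kappa$ safely below one. Beyond this threshold they observed that IR may still converge, at a rapidly growing cost, but obtained no guarantee. The same threshold governs later uses of low precision sketches \cite{garrison}.

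Such results give sufficient conditions for particular algorithms. They do not say how many accurate operations a small forward error requires, or whether another algorithm could make better use of the low precision. This work answers both questions. Our contributions are the following.
\begin{itemize}
\item We find the optimal forward error after $k$ accurate residuals, up to an absolute constant (Theorems~\ref{th:upper} and~\ref{th:lower}). If the low precision copy of $A$ has relative error $\delta$ and the residual may be large, the optimal number of steps for accuracy $\epsilon$ is
\[
\log_2 N+\frac{\log(1/\epsilon)+O(1)}{\log(1/\rho)}+O(1),\qquad
\rho=\frac{\delta\kappa}{1+\delta\kappa},\quad N=\frac{\log(1/\delta)}{\log(1/\rho)}.
\]
The count that follows from \eqref{eq:classical} has $N$ in place of $\log_2N$. There is no restriction on $\delta\kappa$, and the lower bound covers all adaptive randomized algorithms.
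\item We show that a low precision sketch attains this count up to a constant factor. For large residual problems it also gives a backward error $O(\delta^2)$ after $O(\log\log(1/\delta))$ accurate residuals, for every $\kappa$ (Theorem~\ref{th:sketch}).
\item When each product with $A$ may use its own precision, we give one schedule that is optimal at all precision thresholds simultaneously (Theorem~\ref{th:universal}).
\end{itemize}

Section~\ref{sec:background} describes the model. Section~\ref{sec:two} treats two precisions and Section~\ref{sec:schedule} treats arbitrarily many. Section~\ref{sec:example} compares the results with classical IR, and Section~\ref{sec:conclusions} concludes.

\section{Background on the model}\label{sec:background}

Norms without a subscript are 2-norms, and $A$ is scaled so that $\nrm{A}\le1$. The letters $c$ and $C$ and the symbol $O(\cdot)$ refer to absolute positive constants. We assume that no overflow or underflow occurs.

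\begin{definition}\label{def:adm}
Let $\sigma,\delta,\gamma>0$ satisfy $\sigma+\delta\le\min\{\gamma,1/2\}$ and $\gamma\le1$. A triple $(A,A_s,b)$ is admissible if
\[
\nrm{A}\le1,\qquad \sigma_{\min}(A)\ge\sigma,\qquad \nrm{A-A_s}\le\delta,\qquad \nrm{r}\le\gamma\nrm{x}.
\]
\end{definition}

From now on $\kappa=1/\sigma$. The matrix $A_s$ is the low precision copy of $A$. Rounding the entries of $A$ gives one with $\delta=\sqrt n\,u_s$.

\begin{definition}
A $k$-step method is given $A_s$, $b$, $\sigma$, $\delta$ and $\gamma$. It may request at most $k$ exact matrix-vector products with $A$ and at most $k$ with $A^T$, and it returns a vector $\xhat$. It may be adaptive and randomized, and all other computation is free.
\end{definition}

Any factorization, sketch or inner iteration that uses only $A_s$ is thus free. A residual of the augmented system or of the normal equations costs one step, and so does a Krylov iteration that applies $A$ and $A^T$ accurately. Put
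\[
\nu=\sigma+\delta,\qquad \rho=\frac{\delta}{\nu},\qquad t_j=\Big(\frac{\gamma}{\delta}\Big)^{2^{-j}},\qquad N=\frac{\log(\gamma/\delta)}{\log(1/\rho)}\ge1 .
\]
The optimal error will be described by
\begin{equation}\label{eq:Ek}
\Err_k=\min\Big\{1,\ \min_{0\le j\le k}\rho^{\,k-j+2}\,t_j\Big\}.
\end{equation}
The term with $j=0$ equals $(\gamma/\nu)\rho^{k+1}$ and corresponds to \eqref{eq:classical}.

Let $k_0=\max\{0,\lceil\log_2N\rceil-1\}$. This is the first $j$ with $t_j\le\rho^{-2}$, and it satisfies $t_{k_0}\ge\rho^{-1}$. Passing from $j$ to $j+1$ multiplies the term in \eqref{eq:Ek} by $1/(\rho t_{j+1})$, so the inner minimum is attained at $j=\min\{k,k_0\}$. Therefore
\begin{equation}\label{eq:Ek2}
\Err_k=1\quad(k<k_0),\qquad
\Err_k=\rho^{\,k-k_0+2}t_{k_0}\in[\rho^{\,k-k_0+1},\rho^{\,k-k_0}]\quad(k\ge k_0).
\end{equation}

For a shift $\lambda\ge0$ define
\[
H_\lambda=A^TA+\lambda^2I,\quad \nrm{v}_\lambda^2=v^TH_\lambda v,\quad \omega_\lambda=\max\{\sigma,\lambda\},\quad x(\lambda)=H_\lambda^{-1}A^Tb .
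\]
Since $H_\lambda\succeq\omega_\lambda^2I$ and $x-x(\lambda)=\lambda^2H_\lambda^{-1}x$, we have
\begin{gather}
\nrm{v}\le\frac{\nrm{v}_\lambda}{\omega_\lambda},\qquad
\nrm{H_\lambda^{-1}(A^Tf+f')}_\lambda\le\nrm{f}+\frac{\nrm{f'}}{\omega_\lambda},\label{eq:norms}\\
\nrm{x-x(\lambda)}_\lambda\le\frac{\lambda^2}{\omega_\lambda}\nrm{x}\le\lambda\nrm{x}.\label{eq:bias}
\end{gather}

\section{Refinement in two precisions}\label{sec:two}

An unshifted low precision solve moves error from the directions of large singular values into those of small ones, where it is amplified and then decays slowly. Algorithm~\ref{alg:two} prevents this by damping the directions that cannot yet be resolved. Each shift is the geometric mean of the previous shift and a fixed multiple of $\delta$.

\begin{algorithm}
\caption{IR with decreasing shifts, for $k\ge k_0$ steps}\label{alg:two}
\begin{algorithmic}[1]
\State $\eta=9\delta$, \ $\lambda_{-1}=\max\{\gamma,\eta\}$, \ $\lambda_i=\sqrt{\eta\lambda_{i-1}}$ for $i=0,\dots,k_0$
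\State $x_0=(A_s^TA_s+\lambda_0^2I)^{-1}A_s^Tb$
\For{$i=1,\dots,k_0$}
\State $x_i=x_{i-1}+(A_s^TA_s+\lambda_i^2I)^{-1}\big(A^T(b-Ax_{i-1})-\lambda_i^2x_{i-1}\big)$
\EndFor
\State $P=A_s^TA_s+\delta\nu I$, \ $\theta_j=\rho^j+\rho^{-j}$, \ $y_0=x_{k_0}$
\For{$j=0,\dots,k-k_0-1$} \Comment{Chebyshev iteration}
\State $y=y_j+\frac{1+\rho}{1+\rho^2}P^{-1}A^T(b-Ay_j)$
\State $y_{j+1}=y$ if $j=0$, and $y_{j+1}=(\theta_1\theta_jy-\theta_{j-1}y_{j-1})/\theta_{j+1}$ otherwise
\EndFor
\State \Return $\xhat=y_{k-k_0}$
\end{algorithmic}
\end{algorithm}

\subsection{Computing $x$}

We analyze one step for a general inner solver, so that the result also applies to sketching. A map $S_\lambda$, not necessarily linear, is an \emph{$\eta$-solver} if
\begin{equation}\label{eq:solver}
\nrm{S_\lambda(g)-H_\lambda^{-1}g}_\lambda\le\frac{\eta}{3\omega_\lambda}\nrm{H_\lambda^{-1}g}_\lambda\quad\text{for all }g .
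\end{equation}

\begin{lemma}\label{lem:step}
Let $\lambda'\ge\eta$ and $\lambda=\sqrt{\eta\lambda'}$, and let $S_\lambda$ be an $\eta$-solver. If $\nrm{y-x}_{\lambda'}\le2\lambda'\nrm{x}$, then $y_+=y+S_\lambda(A^T(b-Ay)-\lambda^2y)$ satisfies
\begin{equation}\label{eq:invariant}
\nrm{y_+-x}_\lambda\le\frac{2\lambda^2}{\omega_\lambda}\nrm{x}\le2\lambda\nrm{x}.
\end{equation}
\end{lemma}

\begin{proof}
As $\lambda\le\lambda'$, \eqref{eq:bias} gives $\nrm{y-x(\lambda)}_\lambda\le3\lambda'\nrm{x}$. The argument of $S_\lambda$ is $H_\lambda(x(\lambda)-y)$, so \eqref{eq:solver} gives
$\nrm{y_+-x(\lambda)}_\lambda\le\eta\lambda'\nrm{x}/\omega_\lambda=\lambda^2\nrm{x}/\omega_\lambda$. Now add \eqref{eq:bias}.
\end{proof}

\begin{theorem}\label{th:upper}
For every $k\ge0$ there is a deterministic $k$-step method such that, on every admissible triple,
\[
\nrm{\xhat-x}\le640\,\Err_k\nrm{x}.
\]
For $k\ge k_0$, Algorithm~\ref{alg:two} is such a method, and it also satisfies
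$\nrm{(b-A\xhat)-r}\le640\,\nu\,\Err_k\nrm{x}$.
\end{theorem}

\begin{proof}
If $k<k_0$ we return $\xhat=0$. Let $k\ge k_0$, scale $b$ so that $\nrm{x}=1$, and write $E=A_s-A$.

\emph{The shifted steps.} For $\lambda\ge\eta$ let $M=[A_s^T\ \ \lambda I]^T$ and $\phi=\delta/\omega_\lambda\le1/9$. By \eqref{eq:norms},
\begin{equation}\label{eq:M}
(1-\phi)\nrm{v}_\lambda\le\nrm{Mv}\le(1+\phi)\nrm{v}_\lambda .
\end{equation}
The matrix $(M^TM)^{-1}H_\lambda$ is self-adjoint in the $\lambda$-norm, and its eigenvalues differ from $1$ by at most $(1-\phi)^{-2}-1\le3\phi$. Hence $(M^TM)^{-1}$ is an $\eta$-solver.

Take $\lambda=\lambda_0$. Because $A^Tr=0$,
\[
x_0-x=(M^TM)^{-1}\big(E^Tr-\lambda^2x-A_s^TEx\big).
\]
Both $\gamma$ and $\omega_\lambda$ are at most $\lambda_{-1}$, and $\delta\lambda_{-1}=\lambda^2/9$. With \eqref{eq:M} this gives
\[
\nrm{x_0-x}_\lambda\le\frac98\Big(\frac{9(\delta\gamma+\lambda^2)}{8\omega_\lambda}+\delta\Big)
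\le\frac98\Big(\frac{10}{8}+\frac19\Big)\frac{\lambda^2}{\omega_\lambda}\le\frac{2\lambda^2}{\omega_\lambda}.
\]
By Lemma~\ref{lem:step}, every $x_i$ now satisfies \eqref{eq:invariant} with $\lambda=\lambda_i$.

Next take $\lambda=\lambda_{k_0}$. Since $\lambda_{-1}/\eta\le t_0$, we have $\lambda^2\le81\delta^2t_{k_0}$. Also $\nu\le10\omega_\lambda/9$, which gives
\[
\nrm{v}_P^2:=v^TPv\le\Big(\frac{100}{81}+\frac{10}{81}\Big)\nrm{v}_\lambda^2\le1.17^2\nrm{v}_\lambda^2 .
\]
Consequently
\begin{equation}\label{eq:start}
\nrm{y_0-x}_P\le1.17\cdot2\cdot81\,\delta^2t_{k_0}\cdot\frac{10}{9\nu}\le211\,\nu\rho^2t_{k_0}.
\end{equation}

\emph{The Chebyshev steps.} For every $v$,
\begin{gather*}
\nrm{Av}^2\le(1+\rho)\nrm{A_sv}^2+(1+\rho^{-1})\delta^2\nrm{v}^2=(1+\rho)\nrm{v}_P^2,\\
\nrm{v}_P^2\le\frac{\nu^2+\delta\nu}{\sigma^2}\nrm{Av}^2=\frac{1+\rho}{(1-\rho)^2}\nrm{Av}^2 .
\end{gather*}
So the eigenvalues of $(1+\rho)P^{-1}A^TA$ lie in $[(1-\rho)^2,(1+\rho)^2]$, and
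\[
Z=\frac{1}{2\rho}\big((1+\rho^2)I-(1+\rho)P^{-1}A^TA\big)
\]
is self-adjoint in the $P$-norm with spectrum in $[-1,1]$. The vectors $e_j=\theta_j(y_j-x)$ satisfy $e_1=Ze_0$ and $e_{j+1}=2Ze_j-e_{j-1}$. This is the Chebyshev recurrence, so $\nrm{e_j}_P\le\nrm{e_0}_P$ and $\nrm{y_j-x}_P\le2\rho^j\nrm{y_0-x}_P$. By \eqref{eq:start} and \eqref{eq:Ek2},
\[
\nrm{\xhat-x}_P\le422\,\nu\,\Err_k .
\]
Finally, $A^TA\preceq2P$, and the smallest eigenvalue of $P$ is at least
$\nu^2((1-2\rho)_+^2+\rho)\ge7\nu^2/16$, where $a_+=\max\{a,0\}$. Both bounds follow.
\end{proof}

\subsection{A matching lower bound}

\begin{theorem}\label{th:lower}
Let $\sigma,\delta,\gamma$ be as in Definition~\ref{def:adm} and let $k\ge0$. For every $k$-step method there is an admissible triple, with $\nrm{A}=1$ and dimensions polynomial in $k+1$ and $1+\delta\kappa$, on which
\[
\nrm{\xhat-x}\ge\tfrac1{64}\,\Err_k\nrm{x}
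\]
with probability at least $0.9$.
\end{theorem}

The hard problems are chains of hidden rotations. Given positive numbers $\tau_0$, $a_1,\dots,a_L$ and $\beta_1,\dots,\beta_L$, define
\begin{equation}\label{eq:chain}
\tau_j=\frac{\beta_j}{a_j}\tau_{j-1},\qquad a_L\xi_L=\tau_L,\qquad a_j\xi_j=\tau_j+\beta_{j+1}\xi_{j+1}\quad(1\le j<L).
\end{equation}
Let $G_1,\dots,G_L$ be independent Haar orthogonal matrices of order $n_0$. Fix a unit vector $z_0$ and put $z_j=G_jz_{j-1}$. Set $A=\mathrm{diag}(1,B)$, where
\[
B=\begin{bmatrix}
-\beta_1G_1^T&&\\
a_1I&\ddots&\\
&\ddots&-\beta_LG_L^T\\
&&a_LI
\end{bmatrix},
\qquad b=\big(1,\,-(\tau_0+\beta_1\xi_1)z_0,\,0,\dots,0\big).
\]
Let $A_s$ be $A$ with every $G_j$ replaced by zero. Neither $A_s$ nor $b$ depends on the $G_j$, and $\nrm{A-A_s}=\max_j\beta_j$. Substitution in $r=b-Ax$ and $A^Tr=0$ shows that
\[
x=(1,\,\xi_1z_1,\dots,\xi_Lz_L),\qquad r=(0,\,-\tau_0z_0,\dots,-\tau_Lz_L).
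\]
Since $\tau_j\le a_j\xi_j$, we have $\nrm{r}\le\gamma\nrm{x}$ whenever $\tau_0$ and all the $a_j$ are at most $\gamma$.

The next lemma says that a product with $A^T$ advances only one link along the chain. A \emph{batch} is a set of products whose vectors are all chosen before any of them is answered.

\begin{lemma}\label{lem:chain}
Let $L>k$, $q\ge1$ and $n_0=60(k+1)^2q$. Suppose that an algorithm knows all the parameters above except the $G_j$. It makes at most $q$ exact products with $A$ or $A^T$, and those with $A^T$ form at most $k$ batches. Then, with probability at least $0.9$, its output satisfies
\[
\nrm{\xhat-x}\ge\Xi/2,\qquad\text{where}\quad \Xi^2=\sum_{j>k}\xi_j^2 .
\]
\end{lemma}

\begin{proof}
We condition on the random choices of the algorithm, and append empty batches so that there are exactly $k$. A product with $A^T$ reveals one value $G_jv$ for each $j$, and a product with $A$ reveals one value $G_j^Tv$ for each $j$. The answers so far thus determine each $G_j$ on a subspace of dimension at most $q$, which we call its known domain. By invariance of Haar measure and induction on the queries, the $G_j$ are conditionally independent given the answers. Each is uniformly distributed among the orthogonal matrices with the prescribed restriction to its known domain.

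Let $\mathcal T_j$ be the list of answers just before batch $j$, and let $\mathcal T_{k+1}$ be the final list. Let $\Pi_j$ be the orthogonal projector onto the known domain of $G_j$ at that moment. Put
\[
\alpha_j^2=\mathbb E\nrm{\Pi_jz_{j-1}}^2,\qquad h^2=\frac{q}{n_0-q}.
\]
Write $z_j=G_j\Pi_jz_{j-1}+G_j(I-\Pi_j)z_{j-1}$. Given $\mathcal T_j$ and all $G_i$ with $i\ne j$, the second term is uniform on a sphere of radius at most $1$ in a subspace of dimension at least $n_0-q$. Therefore every orthogonal projector $\Pi$ of rank at most $q$ that is determined by these data satisfies
\begin{equation}\label{eq:hidden}
\big(\mathbb E\nrm{\Pi z_j}^2\big)^{1/2}\le\alpha_j+h .
\end{equation}

The known domain of $G_{j+1}$ just after batch $j$ is determined by $\mathcal T_j$, because the batch adds only its own query vectors. So \eqref{eq:hidden} applies to it. Until the next batch it grows only through products with $A$. Each of these adds at most one direction, which, given the past and $G_1,\dots,G_j$, is uniform in the orthogonal complement of the current domain. Such a direction adds at most $1/(n_0-q)$ to the expected squared projection of $z_j$. Hence
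$\alpha_{j+1}^2\le(\alpha_j+h)^2+h^2$. The same argument gives $\alpha_1\le h$, and so $\alpha_{k+1}\le(2k+1)h$.

The blocks $k+1,\dots,L$ of $x$ form the vector $\Xi Uz_{k+1}$, where $U$ has orthonormal columns and depends only on $G_{k+2},\dots,G_L$. Apply $U^T$ to the same blocks of $\xhat$, and let $\Pi$ project onto the span of the result. Then
$\nrm{\xhat-x}^2\ge\Xi^2(1-\nrm{\Pi z_{k+1}}^2)$. By \eqref{eq:hidden},
$\mathbb E\nrm{\Pi z_{k+1}}^2\le(2k+2)^2h^2\le4/59$. By Markov's inequality, $\nrm{\Pi z_{k+1}}^2>3/4$ has probability less than $0.1$.
\end{proof}

\emph{Proof of Theorem~\ref{th:lower}.}
Let $J$ be the largest $j\in\{1,\dots,k\}$ with $t_j\ge4/\rho$, and let $J=0$ if there is none. Put $L_0=\lceil1/(1-\rho)\rceil=\lceil1+\delta\kappa\rceil$ and $L=k+2L_0$, and choose
\[
\beta_j=\delta,\qquad \tau_0=2^{-J}\gamma,\qquad
a_j=\begin{cases}\delta t_j/2,&j\le J,\\ \nu,&j>J.\end{cases}
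\]
For $j\le J$ we have $2\nu\le a_j\le\gamma/2$. Thus $\sigma_{\min}(B)\ge\nu-\delta=\sigma$ and $\nrm{B}\le1/2+\delta\le1$, and the triple is admissible.

From $t_{j-1}=t_j^2$ we get $\tau_j=2^{j-J}\delta t_j$ for $j\le J$. For $j>J$, \eqref{eq:chain} gives
\[
\xi_j=\big(1-\rho^{2(L-j+1)}\big)\bar\xi_j,\qquad \bar\xi_j=\frac{\rho^{\,j-J+1}t_J}{1-\rho^2}.
\]
Let $T^2=\sum_{j=J+1}^\infty\bar\xi_j^2$, so that $T\ge\rho^2t_J$. As $\rho^{2L_0}\le e^{-2}$, the indices $k<j\le k+L_0$ alone give
\[
\Xi\ge(1-e^{-2})^{3/2}\rho^{\,k-J}T\ge0.8\,\rho^{\,k-J}T .
\]
For $j\le J$ we have $\xi_j\le2^{j-J+1}+\xi_{j+1}/2$, and by induction
$\xi_{J-i}\le2^{-i}(2i+2+T/2)$. Hence $(\xi_1,\dots,\xi_J)$ has norm at most $3.5+0.6T$, and $\nrm{x}\le4.5+1.6T$. By Lemma~\ref{lem:chain} with $q=2k+1$, with probability at least $0.9$,
\begin{equation}\label{eq:low}
\frac{\nrm{\xhat-x}}{\nrm{x}}\ge\frac{0.4\,\rho^{\,k-J}T}{4.5+1.6T}\ge\frac1{16}\,\rho^{\,k-J}\min\{1,\rho^2t_J\}.
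\end{equation}

It remains to compare this with \eqref{eq:Ek}. We always have $\Err_k\le\rho^{\,k-J+2}t_J$. If $J=k$ then $\Err_k\le1=\rho^{\,k-J}$. If $J<k$ then $t_{J+1}<4/\rho$, so $\Err_k\le\rho^{\,k-J+1}t_{J+1}\le4\rho^{\,k-J}$. The right side of \eqref{eq:low} is therefore at least $\Err_k/64$. By averaging, the same probability bound holds for some fixed choice of the $G_j$. \qquad$\square$

The matrix $A_s$ in this proof is not the rounded value of $A$. An orthogonal change of variables repairs this at a small loss.

\begin{corollary}\label{cor:round}
Let $\fl$ denote rounding to nearest in a binary format with unit roundoff $u_s$, and suppose that $\delta\le c\,u_s/\sqrt{\log(2+k+\delta\kappa)}$. Then the lower bound of Theorem~\ref{th:lower} holds, with probability at least $0.8$, for methods that are given $\fl(A)$ in place of $A_s$.
\end{corollary}

\begin{proof}
Pad $B$ and $b$ with zeros until $B$ has $m_0$ rows, where $m_0$ is a power of $4$, and let $W$ be an orthogonal matrix with entries $\pm m_0^{-1/2}$. For each $j$ choose $a_j'\in[1-u_s/4,1]$ so that both numbers $a_j'\pm a_j$ are at distance at least $u_s/20$ from every multiple of $u_s/4$. This is possible because each condition excludes two fifths of the interval. Let $B'$ be $B$ with the $G_j$ replaced by zero and the $a_j$ by $a_j'$. Replace $B$ by
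\[
\frac12\begin{bmatrix}W(B'+B)&W(B'-B)\\ W(B'-B)&W(B'+B)\end{bmatrix}.
\]
This is $\mathrm{diag}(B',B)$ multiplied on both sides by fixed orthogonal matrices. If we give $B'$ a zero right-hand side and transform $b$ accordingly, then \eqref{eq:low} is unaffected.

Each entry of the new block is a signed power of two times $a_j'\pm a_j+\zeta$. Here $\zeta$ is distributed as $\delta\sqrt{n_0}$ times a coordinate of a random unit vector in $\mathbb R^{n_0}$, so $\Pr(|\zeta|\ge\delta t)\le2e^{-t^2/2}$. For small $c$, a union bound gives $|\zeta|<u_s/20$ in all entries with probability at least $0.9$. The discontinuities of $\fl$ in $[1/4,2]$ are multiples of $u_s/4$. On this event $\fl(A)$ therefore equals a fixed matrix. Apply \eqref{eq:low} to the method run with that fixed matrix, and intersect the two events.
\end{proof}

\subsection{Comments}\label{sec:comments}

By \eqref{eq:Ek2} and the two theorems, the optimal number of steps for a relative forward error $\epsilon<1/64$ is
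\begin{equation}\label{eq:steps}
\log_2N+\frac{\log(1/\epsilon)+O(1)}{\log(1/\rho)}+O(1).
\end{equation}
We make the following observations.
\begin{itemize}
\item For $k=0$ and $\delta\kappa\le1$ we recover the perturbation bound $\delta\kappa^2\gamma$. So \eqref{eq:Ek} extends the perturbation theory of \eqref{eq:LS} to the case where $k$ residuals are also known.
\item If $\delta\kappa\ge1$, then \eqref{eq:steps} is of order $\log\log(4\gamma/\delta)+\delta\kappa\log(1/\epsilon)$. Convergence is possible beyond the threshold in \cite{cd}, but no use of $A_s$ avoids a cost proportional to $\delta\kappa$ in the worst case.
\item The upper bound needs no assumption on $r$ if one more step is allowed. Set $\gamma=1$ and obtain $x_0$ from $y=0$ by Lemma~\ref{lem:step}.
\item Lemma~\ref{lem:chain} counts batches. In large enough dimension, block methods therefore need as many accurate passes over $A$ as methods that use single vectors.
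\end{itemize}

\subsection{Previous work}

Fixed shifts are a standard way to make low precision factorizations usable \cite{highampranesh}. Decreasing regularization parameters are familiar from inverse problems \cite{hanke}, and the step in Lemma~\ref{lem:step} has the form of Bakushinskii's method \cite{bakushinskii}. Reusing one sketch for several shifts is studied in \cite{meier}. To our knowledge, the schedule $\lambda_i=\sqrt{\eta\lambda_{i-1}}$ and its effect on the number of accurate residuals are new.

Chain constructions for lower bounds go back to Nemirovsky and Yudin \cite{nemirovsky}. Arjevani and Shamir \cite{arjevani} use them when an approximate Hessian is available, and conditioning a rotation invariant ensemble on past queries is used in \cite{braverman}. Derezi\'nski, Epperly and Meyer \cite{dem} prove that of order $\kappa\log(1/\epsilon)$ products are needed for a linear system when no copy of the matrix is given. Our term $\delta\kappa\log(1/\epsilon)$ is the counterpart of their bound. The term $\log_2N$ comes from the nonzero residual and has no counterpart there.

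\subsection{Using a low precision sketch}\label{sec:sketch}

We now replace the exact solves with $A_s^TA_s+\lambda^2I$ by a floating-point computation. Let $\Omega$ be a sketching matrix with
$0.9\nrm{Av}\le\nrm{\Omega Av}\le1.1\nrm{Av}$ for all $v$. For $0\le\lambda\le1$, let $\Rhat_\lambda$ be the computed $R$-factor of the computed sketch with $\lambda I$ appended. Choose $\delta$ so that, in precision $u_s$,
\begin{itemize}
\item $\Rhat_\lambda$ is the exact $R$-factor of a matrix within $\delta$ of $[(\Omega A)^T\ \ \lambda I]^T$;
\item each product with $A$ or $A^T$, and each solve with $\Rhat_\lambda$ or $\Rhat_\lambda^T$, is exact for a matrix within $\delta$ of the intended one;
\item rounding, scaling or adding vectors has relative error at most $\delta$.
\end{itemize}
Standard analysis \cite[Chapters 3, 8 and 19]{higham} permits $\delta$ to be $u_s$ times a polynomial in the dimensions and $\nrm{\Omega}$. The inner solver is iterative sketching \cite{epperly} applied to the shifted system.

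\begin{lemma}\label{lem:inner}
There is an absolute constant $C_0\ge10$ with the following property. Let $\eta=C_0\delta\le\omega_\lambda$. Starting from $d=0$, perform $\lceil\log_2(\omega_\lambda/\delta)\rceil$ iterations
\[
d\leftarrow d+\Rhat_\lambda^{-1}\Rhat_\lambda^{-T}\big(g-A^T(Ad)-\lambda^2d\big)
\]
entirely in precision $u_s$. Then $g\mapsto d$ is an $\eta$-solver.
\end{lemma}

\begin{proof}
Put $\phi=\delta/\omega_\lambda\le1/C_0$, $d_*=H_\lambda^{-1}g$ and $\Delta=\nrm{d}_\lambda+\nrm{d_*}_\lambda$. The two products return
\[
(A+E')^T(A+E)d=A^TAd+A^T(Ed)+E'^T(A+E)d ,
\]
where $\nrm{Ed}\le\phi\Delta$ and the last term has norm $O(\delta\Delta)$. Since $\nrm{H_\lambda}\le2$, all vectors that enter the residual have norm $O(\Delta)$, and the vector operations add an error of norm $O(\delta\Delta)$. By \eqref{eq:norms}, the computed residual is $H_\lambda(d_*-d+f)$ with $\nrm{f}_\lambda=O(\phi\Delta)$.

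The singular values of $X=\Rhat_\lambda H_\lambda^{-1/2}$ lie in $[0.9-\phi,1.1+\phi]$. The two triangular solves replace $X$ by matrices $X_1$ and $X_2$ within $\phi$ of it, and
$\nrm{I-X_2^{-1}X_1^{-T}}\le1/4+O(\phi)$. The final addition has relative error at most $\sqrt2\phi$ in the $\lambda$-norm. The next iterate thus satisfies
\[
\nrm{d_+-d_*}_\lambda\le\big(\tfrac14+O(\phi)\big)\nrm{d-d_*}_\lambda+O(\phi)\nrm{d_*}_\lambda .
\]
For large $C_0$ the first factor is at most $1/2$. The final relative error is then $O(\phi)$, with a constant independent of $C_0$, and is at most $C_0\phi/3$ if $C_0$ is large enough.
\end{proof}

\begin{theorem}\label{th:sketch}
Let $\eta=C_0\delta\le1/4$, let $b$ be arbitrary, and take $\gamma=1$ in the definition of $N$. Using one sketch and inner solves in precision $u_s$, with the outer iteration carried out exactly, we can obtain each of the following.
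\begin{enumerate}
\item[(i)] A relative forward error $\epsilon\le1/2$ in $\log_2N+O(1+\log(1/\epsilon)/\log(1/\rho))$ steps.
\item[(ii)] With no assumption on $\kappa$, and in at most $2\lceil\log_2\log_2(1/\eta)\rceil$ steps, a vector $\xhat$ with
\[
\nrm{A^T(b-A\xhat)}\le43\,\eta^2\nrm{x}.
\]
If $r\ne0$, then $\xhat$ is an exact least-squares solution for $A+\Delta A$ and $b$, where $\nrm{\Delta A}\le43\,\eta^2\nrm{x}/\nrm{r}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The vector $y=0$ satisfies the hypothesis of Lemma~\ref{lem:step} with $\lambda'=1$. After $i$ steps we have $\nrm{y-x}_\lambda\le2\lambda\nrm{x}$ with $\lambda=\eta^{1-2^{-i}}$.

(i) Stop as soon as $\lambda\le\sigma+2\eta$. This takes at most $\log_2N+O(1)$ steps, because $\log(1/\rho)=O(\log(2+\sigma/\eta))$.

If $\sigma\ge\eta$, then $\nrm{A(y-x)}\le6\sigma\nrm{x}$. Each further step with zero shift multiplies this bound by $\eta/(3\sigma)$, by \eqref{eq:solver}. The relative forward error after $j$ such steps is at most $6(\eta/(3\sigma))^j$.

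If $\sigma<\eta$, then $\nrm{y-x}_\eta\le6\eta\nrm{x}$. Since $0.8\nrm{v}_\eta\le\nrm{\Rhat_\eta v}\le1.2\nrm{v}_\eta$, the matrix $A\Rhat_\eta^{-1}$ has condition number $O(\eta/\sigma)$. We continue the outer iteration by the Chebyshev method with $P=\Rhat_\eta^T\Rhat_\eta$. It reduces $\nrm{y-x}_\eta$ to $\epsilon\eta\nrm{x}$ in $O((\eta/\sigma)\log(1/\epsilon))$ steps. Both counts are of the stated order.

(ii) Use Lemmas~\ref{lem:step} and~\ref{lem:inner} with $\sigma=0$, which their proofs allow. Let $k_1=\lceil\log_2\log_2(1/\eta)\rceil$. After $k_1$ steps $\lambda\le2\eta$, so $\nrm{A(y-x)}\le4\eta\nrm{x}$. We now increase the shifts again, using steps $y\leftarrow y+S_\mu(g)$ with $g=A^T(b-Ay)$.

Suppose that $g=A^Tv+v'$ with $\nrm{v}\le\alpha$ and $\nrm{v'}\le\chi$, and put $\chi_+=\chi+\mu\alpha$. By \eqref{eq:norms}, $\nrm{H_\mu^{-1}g}_\mu\le\chi_+/\mu$. Write $S_\mu(g)=H_\mu^{-1}g+f$. The new value of $g$ is
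\[
-A^T(Af)+\mu^2H_\mu^{-1}g .
\]
By \eqref{eq:solver} it has the same form as before, with the bounds $\alpha_+=\eta\chi_+/(3\mu^2)$ and $\chi_+$.

Take $\mu_j=\min\{\sqrt\eta,\ 2^{2^j+j+1}\eta\}$ for $j=0,1,\dots$, and stop after the first step with $\mu_j=\sqrt\eta$. This takes at most $k_1$ steps. Initially $\alpha=4\eta\nrm{x}$ and $\chi=0$, so $\chi\le16\eta^2\nrm{x}$ after step $0$. Step $j+1$ multiplies $\chi$ by
\[
1+\frac{\eta\mu_{j+1}}{3\mu_j^2}\le1+\frac{2^{-j}}3 .
\]
Thus $\chi\le16e^{2/3}\eta^2\nrm{x}$ throughout. At the end $\alpha=\chi/3$, which gives $\nrm{g}\le43\eta^2\nrm{x}$.

Finally, let $\widehat r=b-A\xhat$ and take Stewart's perturbation \cite{stewart}, $\Delta A=-\widehat r\,\widehat r^TA/\nrm{\widehat r}^2$. The perturbed residual is a multiple of $\widehat r$, and $(A+\Delta A)^T\widehat r=0$. Since $\nrm{\widehat r}\ge\nrm{r}$, we have $\nrm{\Delta A}\le\nrm{g}/\nrm{r}$.
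\end{proof}

When $\nrm{r}$ is comparable to $\nrm{A}\nrm{x}$, part (ii) gives a backward error of order $u_s^2$, up to dimensional factors, even if $u_s\kappa\gg1$.

Its bound on $\nrm{A^T\widehat r}$ is sharp in two senses. Suppose that a $k$-step method guarantees $\nrm{A^T\widehat r}\le\theta\delta^2\nrm{x}$ for all $\kappa$, with $\theta$ fixed and $\delta$ small. On problems with $\delta\kappa=(128\theta)^{-1/2}$ its relative forward error is at most $1/128$, so $\Err_k\le1/2$ by Theorem~\ref{th:lower}. By \eqref{eq:Ek2}, $k$ is then at least $\log_2\log_2(1/\delta)$ minus a constant depending on $\theta$, and also $k+1\ge c\,\theta^{-1/2}$.

\section{Sketch-and-precondition with a precision schedule}\label{sec:schedule}

We now let every product have its own precision, and count the low precision products as well. A \emph{$p$-bit product}, for $p>0$, returns $Av$ or $A^Tv$ with an arbitrary error of norm at most $2^{-p}\nrm{v}$. Other operations are treated as exact and are not counted, as is appropriate when $m\gg n$.

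Let $\kappa=2^\ell$ and $\epsilon=2^{-D}$ with integers $\ell\ge2$ and $D\ge14$. We consider problems with $\nrm{A}\le1$, $\sigma_{\min}(A)\ge\sigma=1/\kappa$ and $\nrm{r}\le\nrm{x}$. A method is given $b$ and a preconditioner $R$ such that
\begin{equation}\label{eq:R}
\tfrac{39}{40}\nrm{Rv}\le\nrm{Av}\le\tfrac{41}{40}\nrm{Rv}\quad\text{for all }v .
\end{equation}
A sketch of small constant distortion provides such an $R$ when $u_s\kappa$ is small enough \cite{cd}. We call a method \emph{correct} if it returns $\nrm{\xhat-x}\le\epsilon\nrm{x}$ with probability at least $1/2$, for every such problem, every such $R$ and all permitted product errors.

Algorithm~\ref{alg:ruler} halves the shift in every iteration and updates the residual over dyadic intervals. For $i\ge1$ let $w_i$ be the largest power of two that divides $i$, and put $i^-=i-w_i$. Let $w_0=0$ and $0^-=0$. Dyadic patterns of this kind occur in Kie{\l}basi\'nski's cascade refinement for linear systems \cite{kielbasinski} and in relaxed arithmetic \cite{hoeven}. Here the shifts allow the early iterations to use far fewer than $\log_2\kappa$ bits.

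\begin{algorithm}
\caption{Sketch-and-precondition with a precision schedule}\label{alg:ruler}
\begin{algorithmic}[1]
\State $K=\ell+\lceil(D+1)/2\rceil$, \ $\lambda_i=2^{-i}$, \ $x_0=0$
\For{$i=0,\dots,K-1$}
\State $p_i=\min\{\min\{i,\ell\}+6w_i+5,\ 2K+8\}$
\If{$i^-=0$}
\State $g_i=A^T(b-Ax_i)$ \Comment{$p_i$-bit products}
\Else
\State $g_i=g_{i^-}-A^T(A(x_i-x_{i^-}))$ \Comment{$p_i$-bit products}
\EndIf
\State $x_{i+1}=x_i+(R^TR+\lambda_{i+1}^2I)^{-1}(g_i-\lambda_{i+1}^2x_i)$
\EndFor
\State \Return $\xhat=x_K$
\end{algorithmic}
\end{algorithm}

After one singular value decomposition of $R$, each shifted solve costs $O(n^2)$ operations.

\subsection{Convergence guarantees}

\begin{theorem}\label{th:ruler}
For all permitted product errors, Algorithm~\ref{alg:ruler} returns $\xhat$ with
$\nrm{\xhat-x}\le\epsilon\nrm{x}$ and $\nrm{(b-A\xhat)-r}\le\epsilon\sigma\nrm{x}$.
\end{theorem}

\begin{proof}
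Scale $b$ so that $\nrm{x}=1$. Write $\omega_i=\omega_{\lambda_i}=2^{-\min\{i,\ell\}}$ and $h_i=\lambda_i^2/\omega_i$. The sequences $h_i$ and $h_i/\omega_i$ are nonincreasing, $h_i\le2^{-i}$, and $h_i\le4h_{i+1}$. We prove by induction that
\begin{equation}\label{eq:ind}
\nrm{x_i-x}_{\lambda_i}\le2h_i .
\end{equation}
This holds for $i=0$. For $i=K$ it implies the theorem, because $2h_K\le\epsilon\sigma$.

Assume \eqref{eq:ind} up to index $i$. Put $\lambda=\lambda_{i+1}$ and $f_i=g_i-A^T(b-Ax_i)$. We first show that
\begin{equation}\label{eq:f}
\nrm{H_\lambda^{-1}f_i}_\lambda\le0.41\,h_{i+1}.
\end{equation}
For $i=0$ this follows from \eqref{eq:norms}, since $\nrm{b}\le\sqrt2$, $p_0=5$ and $h_1\omega_1=1/4$.

For $i\ge1$, $f_i$ is the sum of the errors made in iterations $j=i,\,i^-,\,(i^-)^-,\dots$, ending with the last positive index. These indices have distinct values of $w_j$ and distinct values of $j^-$, and they satisfy $i+1\le j+w_j$.

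Fix one of them. By \eqref{eq:ind}, $\nrm{x_j-x_{j^-}}\le4h_{j^-}/\omega_{j^-}$, so the product with $A$ has error at most $4\cdot2^{-p_j}h_{j^-}/\omega_{j^-}\le4h_{j^-}$. Apart from this error, the vector passed to $A^T$ is $A(x_j-x_{j^-})$, or $b-Ax_j$ if $j^-=0$. In both cases its norm is at most $4h_{j^-}$. The product with $A^T$ thus has error at most $8\cdot2^{-p_j}h_{j^-}$. By \eqref{eq:norms}, iteration $j$ contributes at most
\begin{equation}\label{eq:local}
12\cdot2^{-p_j}h_{j^-}/\omega_{i+1}
\end{equation}
to the left side of \eqref{eq:f}.

Suppose that $p_j=\min\{j,\ell\}+6w_j+5$. Since $h_{j^-}\le16^{w_j}h_{i+1}$ and $\omega_{i+1}\ge2^{-w_j}\omega_j$, \eqref{eq:local} is at most $\frac38\,2^{-w_j}h_{i+1}$. The $w_j$ are distinct powers of two, so these terms sum to at most $0.31h_{i+1}$. Otherwise $p_j=2K+8$. Since $1/\omega_{i+1}\le4^Kh_{i+1}$, \eqref{eq:local} is then at most $\frac{3}{64}\,2^{-j^-}h_{i+1}$, and these terms sum to at most $0.1h_{i+1}$. This proves \eqref{eq:f}.

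Let $P_\lambda=R^TR+\lambda^2I$. By \eqref{eq:R}, $I-P_\lambda^{-1}H_\lambda$ has $\lambda$-norm at most $0.051$. We have
\[
x_{i+1}-x(\lambda)=(I-P_\lambda^{-1}H_\lambda)(x_i-x(\lambda))+P_\lambda^{-1}f_i
\]
and $\nrm{x_i-x(\lambda)}_\lambda\le2h_i+h_{i+1}\le9h_{i+1}$. Together with \eqref{eq:bias} and \eqref{eq:f} this gives
\[
\nrm{x_{i+1}-x}_\lambda\le(1+9\cdot0.051+1.051\cdot0.41)\,h_{i+1}\le2h_{i+1},
\]
which completes the induction.
\end{proof}

\subsection{Optimality at every precision}

For a method and a threshold $p\ge0$, let $Q(p)$ be the worst-case number of its products that use more than $p$ bits. Define
\[
F(p)=(\ell-p)_++\frac{D}{1+(p-\ell)_+}+\log_2\Big(2+\frac{p}{1+(p-\ell)_+}\Big).
\]

\begin{theorem}\label{th:universal}
Algorithm~\ref{alg:ruler} has $Q(p)\le CF(p)$ for all $p\ge0$, and $Q(p)=0$ for $p\ge2\ell+D+10$. Every correct method has
\[
Q(p)\ge cF(p)\qquad\text{for all }0\le p\le2\ell+D-8 .
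\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} No precision exceeds $2K+8\le2\ell+D+10$. Put $e=(p-\ell)_+$ and $p'=\min\{p,\ell\}$, and consider the indices $j\ge1$ with $p_j>p$. They satisfy $6w_j+5>e$, hence $w_j\ge(1+e)/12$, and any two of them differ by at least $(1+e)/12$.

Those with $j\ge p'$ lie in an interval of length at most $(\ell-p)_++D$. Their number is $O(1+(\ell-p)_++D/(1+e))$. Those with $j<p'$ satisfy $p'-j<6w_j+5\le11w_j$, so there are at most $11$ for each value of $w_j$. These values are powers of two between $(1+e)/12$ and $p$. Adding the two counts gives $O(F(p))$.

\emph{Lower bound.} Let $k=Q(p)$ and $\delta=2^{-p}$. We use the chain problems with all $\beta_j\le\min\{\delta,a_j/40\}$, and give the method $R=\mathrm{diag}(1,a_1I,\dots,a_LI)$, which then satisfies \eqref{eq:R}. We answer products of at most $p$ bits using $A_s$, and all others exactly. These answers are permitted, and the method becomes a $k$-step method.

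Suppose first that $\ell+6\le p\le2\ell+D-8$. The chain in the proof of Theorem~\ref{th:lower}, with $\gamma=1$, has $\beta_j=\delta\le a_j/64$. Correctness therefore forces $\Err_k\le64\epsilon=2^{6-D}$. Since $\log_2(1/\rho)\le1+p-\ell$, \eqref{eq:Ek2} gives
\[
k+2\ge\log_2\frac{p}{1+p-\ell}+\frac{D-6}{1+p-\ell}.
\]
Moreover, $\Err_0\ge\min\{1,2^{2\ell-p-1}\}>2^{6-D}$, so $k\ge1$. Hence $k\ge cF(p)$.

Now let $p<\ell+6$. By the previous case, $k\ge Q(\ell+6)\ge c(D+\log_2(\ell+8))$. It remains to account for the term $\ell-p$ when $p\le\ell-2$. Take $L=k+1$ and
\[
\tau_0=a_1=\dots=a_k=\delta/2,\qquad a_L=2\sigma,\qquad \beta_j=a_j/40 .
\]
This problem has $\nrm{A}=1$, $\sigma_{\min}(A)\ge\sigma$ and $\nrm{r}\le\nrm{x}$. By \eqref{eq:chain}, $\xi_j\le2\cdot40^{-j}$ for $j\le k$, and $\xi_L=2^{\ell-p-2}40^{-k-1}$. Thus $\nrm{x}\le2+\xi_L$. If $\xi_L\ge1$, Lemma~\ref{lem:chain} gives a relative error of at least $1/6$ with probability $0.9$, contradicting correctness. So $k+1>(\ell-p-2)/\log_240$, and $k\ge cF(p)$ follows.
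\end{proof}

\begin{corollary}
Let $\varphi(p)\ge0$ be any nondecreasing function giving the cost of a $p$-bit product. Suppose that a correct method draws its precisions from a fixed list $\bar p_1,\bar p_2,\dots$, using each entry at most once. Then the products in Algorithm~\ref{alg:ruler} cost at most $C\sum_j\varphi(\bar p_j+18)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:universal} at the threshold $(p-18)_+$. It shows that, for every $p\ge0$, Algorithm~\ref{alg:ruler} makes at most $C\cdot\#\{j:\bar p_j+18>p\}$ products of more than $p$ bits. Integrate this inequality against the increments of $\varphi$.
\end{proof}

The schedule therefore does not need to be tuned to the relative speeds of the formats. For a fixed accuracy $\epsilon$, the theorem shows that even with a good preconditioner the solution requires $\Theta(\log\kappa)$ products in total. Only $\Theta(\log\log\kappa)$ of them need more than $\log_2\kappa$ bits.

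\section{An example}\label{sec:example}

The factor $\kappa$ in \eqref{eq:classical} is not an artifact of the analysis. Let $\delta\le\sigma$ and
\[
A=\begin{bmatrix}1&0\\0&\sigma\\0&\delta\end{bmatrix},\qquad
A_s=\begin{bmatrix}1&0\\0&\sigma\\0&0\end{bmatrix},\qquad
b=\begin{bmatrix}1\\-\gamma\delta\kappa/2\\ \gamma/2\end{bmatrix}.
\]
This triple is admissible, and $x=(1,0)^T$. Run Bj\"orck's refinement with exact residuals, starting from $A_s^\dagger b$ and solving each augmented correction equation exactly with $A_s$ in place of $A$. Let $e_k$ be the error in the second entry of the solution, and $e_k'$ the error in the third entry of the residual. Then $e_{k+1}=\delta\kappa^2e_k'$ and $e_{k+1}'=-\delta e_k$. For every even $k$ this gives
\[
|e_k|=\tfrac12\,\gamma\kappa\,(\delta\kappa)^{k+1}.
\]

Table~\ref{tab:steps} compares the classical term $j=0$ of \eqref{eq:Ek} with $\Err_k$. The target $\rho^2$ is, up to a constant, the error bound of a backward stable solver working with accuracy $\delta^2$. For this target the number of steps drops from about $N$ to about $\log_2N$. For the target $\delta$ it drops from about $2N$ to about $N+\log_2N$.

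\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c|c|c}
 & & \multicolumn{2}{c|}{target $\rho^2$} & \multicolumn{2}{c}{target $\delta$}\\
$\rho$ & $N$ & classical & optimal & classical & optimal\\ \hline
$2^{-8}$ & 3 & 3 & 3 & 4 & 4\\
$2^{-4}$ & 6 & 6 & 4 & 10 & 8\\
$2^{-2}$ & 12 & 12 & 5 & 22 & 15\\
$2^{-1}$ & 24 & 24 & 6 & 46 & 28
\end{tabular}
\caption{Steps until each expression reaches the target, for $\delta=2^{-24}$ and $\gamma=1$. The entries are values of the formulas, without the absolute constants, and are not measurements.}\label{tab:steps}
\end{table}

\section{Conclusions}\label{sec:conclusions}

We have determined how many accurate residuals a least-squares solver needs when it has a low precision copy of the matrix. The asymptotic rate $\delta\kappa/(1+\delta\kappa)$ cannot be improved, on either side of $\delta\kappa=1$. The initial phase caused by the squared condition number can be shortened exponentially by decreasing shifts, and no further. A low precision sketch is enough to realize these gains. Given a good preconditioner, one schedule of precisions is optimal, up to a constant factor and guard bits, for every monotone cost of a product.

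The results have limits. The error model is normwise, and the lower bounds are worst-case statements, so Krylov methods can do better on favorable spectra. Section~\ref{sec:two} treats the outer iteration as exact, and Section~\ref{sec:schedule} treats everything except the products with $A$ and $A^T$ as exact. The lower bound in Section~\ref{sec:schedule} uses the preconditioner only through \eqref{eq:R}. We have not optimized the constants or run experiments, and the savings available in the standard floating-point formats remain to be measured.

\begin{thebibliography}{99}

\bibitem{arjevani} Y.~Arjevani and O.~Shamir, \emph{Communication complexity of distributed convex learning and optimization}, in Advances in Neural Information Processing Systems 28, 2015.

\bibitem{blendenpik} H.~Avron, P.~Maymounkov, and S.~Toledo, \emph{Blendenpik: Supercharging LAPACK's least-squares solver}, SIAM J. Sci. Comput., 32 (2010), pp.~1217--1236.

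\bibitem{bakushinskii} A.~B. Bakushinskii, \emph{The problem of the convergence of the iteratively regularized Gauss--Newton method}, Comput. Math. Math. Phys., 32 (1992), pp.~1353--1359.

\bibitem{bjorck} \AA.~Bj\"orck, \emph{Iterative refinement of linear least squares solutions I}, BIT, 7 (1967), pp.~257--278.

\bibitem{braverman} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth, \emph{The gradient complexity of linear regression}, in Conference on Learning Theory, 2020.

\bibitem{cd} E.~Carson and I.~Dau\v{z}ickait\.{e}, \emph{Mixed precision sketching for least-squares problems and its application in GMRES-based iterative refinement}, arXiv:2410.06319, 2024.

\bibitem{chp} E.~Carson, N.~J. Higham, and S.~Pranesh, \emph{Three-precision GMRES-based iterative refinement for least squares problems}, SIAM J. Sci. Comput., 42 (2020), pp.~A4063--A4083.

\bibitem{demmel} J.~Demmel, Y.~Hida, E.~J. Riedy, and X.~S. Li, \emph{Extra-precise iterative refinement for overdetermined least squares problems}, ACM Trans. Math. Software, 35 (2009), article 28.

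\bibitem{dem} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer, \emph{The matrix-vector complexity of $Ax=b$}, arXiv:2602.04842, 2026.

\bibitem{epperly} E.~N. Epperly, \emph{Fast and forward stable randomized algorithms for linear least-squares problems}, arXiv:2311.04362, 2023.

\bibitem{garrison} J.~E. Garrison, C.~Chen, and I.~C.~F. Ipsen, \emph{Numerically stable Cholesky-QR on GPU via mixed-precision randomized preconditioning}, arXiv:2606.18411, 2026.

\bibitem{hanke} M.~Hanke and C.~W. Groetsch, \emph{Nonstationary iterated Tikhonov regularization}, J. Optim. Theory Appl., 98 (1998), pp.~37--53.

\bibitem{higham} N.~J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, Philadelphia, 2002.

\bibitem{highampranesh} N.~J. Higham and S.~Pranesh, \emph{Exploiting lower precision arithmetic in solving symmetric positive definite linear systems and least squares problems}, SIAM J. Sci. Comput., 43 (2021), pp.~A258--A277.

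\bibitem{hoeven} J.~van der Hoeven, \emph{Relax, but don't be too lazy}, J. Symbolic Comput., 34 (2002), pp.~479--542.

\bibitem{kielbasinski} A.~Kie{\l}basi\'nski, \emph{Iterative refinement for linear systems in variable-precision arithmetic}, BIT, 21 (1981), pp.~97--103.

\bibitem{meier} M.~Meier and Y.~Nakatsukasa, \emph{Randomized algorithms for Tikhonov regularization in linear least squares}, arXiv:2203.07329, 2022.

\bibitem{nemirovsky} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{rokhlin} V.~Rokhlin and M.~Tygert, \emph{A fast randomized algorithm for overdetermined linear least-squares regression}, Proc. Natl. Acad. Sci. USA, 105 (2008), pp.~13212--13217.

\bibitem{stewart} G.~W. Stewart, \emph{Research, development, and LINPACK}, in Mathematical Software III, Academic Press, 1977, pp.~1--14.

\bibitem{wedin} P.-\AA. Wedin, \emph{Perturbation theory for pseudo-inverses}, BIT, 13 (1973), pp.~217--232.

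\end{thebibliography}

\end{document}
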